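# Wall Length and Wall Curvature Bound the Cost of Planar Neumann Harmonic Potential Field Navigation

Claude

*Autonomous unpublished manuscript*

*Abstract*: This paper bounds the cost of following a harmonic potential field (HPF). The workspace is a bounded planar region with finitely many smooth walls. The field has a point source, a point sink and Neumann boundary conditions. It is shown that every start-to-target trajectory has length at most a constant times the total length of the walls, and total curvature at most a constant times their total curvature. The constants are absolute: they do not depend on the number, shape or spacing of the obstacles. The length bound persists, with a constant depending only on $\alpha$, for every motion in the workspace whose velocity stays within an angle $\alpha<\pi/2$ of the guidance field. From almost every position, a kinematic differential drive robot with limited wheel speeds can reach the target within a constant multiple of the time needed to drive along all the walls. The length bound follows from an extension of the Hayman–Wu theorem to univalent maps of bounded plane domains of arbitrary connectivity. Numerical values of the constants are not computed.

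Keywords: Harmonic potential, Path length, Nonholonomic robots, Hayman–Wu theorem

**List of symbols**

| | |
|---|---|
| $\Omega$, $N$ | workspace and its number of boundary curves (walls) |
| $P$ | total length of $\partial\Omega$ |
| $K$ | total absolute curvature of $\partial\Omega$ |
| $X_S$, $X_T$ | start and target points |
| $V$, $F$ | potential and slit map |
| $\theta$, $v$, $\omega$ | heading, tangential speed and angular speed |
| $\Delta\theta$ | heading error, $\arg(-\nabla V)-\theta$ |
| $W$, $v_m$ | wheel separation and largest wheel rim speed |
| $B(z,r)$ | open disc with centre $z$ and radius $r$ |
| $\lvert E\rvert$ | length (one-dimensional Hausdorff measure) of a set $E$ |
| $\langle\phi\rangle_E$ | mean of $\phi$ over $E$, by length or area as appropriate |
| $\lesssim$, $\approx$ | inequality and equality up to constant factors |

## 1. Introduction

An HPF planner supplies a guidance direction throughout a cluttered workspace and has no spurious minima. Masoud [1] proposed to bring this guidance to the servo level by synchronizing the velocity of a nonholonomic robot with the field. The stated aims were fast operation and low energy use. Convergence alone secures neither. One must also know how far the field sends the robot and how much steering it demands.

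In [2] the potential is generated with Dirichlet conditions. In [3] the obstacles are treated as insulators, which gives the Neumann setting used in [1]. In [4] fluid streamlines are used for vehicle guidance, and in [5] convergence and non-penetration are certified for several sources and sinks. In [6] harmonic guidance is found experimentally to give longer paths than Dijkstra guidance. In [7] a unicycle is made to follow a guidance field safely. I know of no worst-case bound for Neumann HPF trajectories that is uniform over workspaces. The benchmark for such a bound is set by the Bug algorithms [8], whose detours are bounded by a constant times the total obstacle perimeter.

The closest mathematical results concern conformal maps of the disc. In [9] Hayman and Wu proved that the preimage of a line under such a map has bounded length. In [10] this is expressed through Carleson measures. In [11] the line is replaced by a chord-arc curve, and in [12] by any Ahlfors regular curve. In [13] the distortion of streamlines in channels is estimated. The length theorems [9–12] assume simple connectivity, so they exclude free-standing obstacles. Cutting the workspace open does not remove the difficulty. In a unit room, $N$ obstacles of negligible perimeter may require cuts of total length of order $\sqrt N$.

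This paper removes the connectivity assumption for bi-Lipschitz lines (Propositions 1 and 2). It deduces that the Neumann planner has a Bug-type length guarantee, which passes to any approximately synchronized robot (Proposition 3). A separate argument gives the corresponding guarantee for steering (Proposition 5), and the two together bound travel time (Proposition 6).

## 2. The Neumann Planner: A Background

The plane is identified with $\mathbb C$. The workspace $\Omega$ is a bounded domain whose boundary consists of $N$ disjoint $C^\infty$ Jordan curves. Thus $K\ge2\pi N$. For distinct $X_S,X_T\in\Omega$, the potential is defined up to a constant by

$$V-\log|X-X_T|+\log|X-X_S|\ \text{ is harmonic in }\Omega,\qquad \partial V/\partial n=0\ \text{ on }\partial\Omega. \tag{1}$$

The logarithmic poles are the continuum form of the point conditions in [1].

By Koebe's radial slit theorem [14, Ch. VII], there is a conformal map $F$ of $\Omega$ onto the sphere minus $N$ radial segments, with $F(X_T)=0$ and $F(X_S)=\infty$. Since $\arg F$ is constant on each wall, $V=\log|F|$ solves (1).

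The integral curves of $-\nabla V$ are therefore preimages of rays from the origin. At most $N$ rays contain a slit. Every other ray gives a smooth arc in $\Omega$ from $X_S$ to $X_T$, called a *regular trajectory*. These arcs cover almost all of $\Omega$.

## 3. The Robot Model

The differential drive robot has the two-stage kinematic model of [1]. Its wheel rim speeds $v_R,v_L$ determine its local velocities, and these determine its motion:

$$v=\frac{v_R+v_L}{2},\quad \omega=\frac{v_R-v_L}{W},\qquad \dot X=ve^{i\theta},\quad \dot\theta=\omega. \tag{2}$$

Here $\Omega$ is the free space of the axle midpoint $X$. The actuator limit $|v_R|,|v_L|\le v_m$ is equivalent to $|v|+W|\omega|/2\le v_m$. Driving once along every wall at this limit takes the total time

$$T_{\rm wall}=(P+WK/2)/v_m. \tag{3}$$

## 4. Problem Statement

Let $0\le\alpha<\pi/2$. A locally absolutely continuous motion $X(t)$ in $\Omega\setminus\{X_S,X_T\}$ is *$\alpha$-synchronized* if

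$$-\nabla V\cdot\dot X\ \ge\ \cos\alpha\,|\nabla V|\,|\dot X|\qquad\text{for almost every }t. \tag{4}$$

This condition involves no model of the robot. The following are to be shown, with constants independent of $\Omega$, $X_S$ and $X_T$:

1. Every $\alpha$-synchronized motion has length at most $C(\alpha)P$.
2. Every regular trajectory has total absolute curvature at most $CK$.
3. From almost every position, the robot (2) can reach $X_T$ without collision in time at most $C\,T_{\rm wall}$.

## 5. The Suggested Controller

Let $f=\log F$ locally, so that $\nabla V=\overline{f'}$. Along any solution of (2),

$$\frac{d\Delta\theta}{dt}=\varkappa v-\omega,\qquad \varkappa=-\operatorname{Im}\big(e^{i\theta}f''/f'\big). \tag{5}$$

The term $\varkappa v$ is the rotation of the guidance direction. It is missing from equation (34) of [1], and the performance propositions of that paper are not used here.

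The suggested controller first turns on the spot, at full wheel speed, until $\Delta\theta=0$. With a gain $k>0$, it then applies

$$c=\varkappa+k\,\Delta\theta,\qquad v=\frac{v_m}{1+W|c|/2},\qquad \omega=cv \tag{6}$$

until the target is reached. This respects the actuator limit.

Two simpler laws satisfy (4) for as long as the robot remains in $\Omega\setminus\{X_S,X_T\}$.

- The law $v=k_1|\nabla V|\max(\cos\Delta\theta-\cos\alpha,0)$, $k_1>0$, does so for any steering signal, however noisy or saturated.
- The law of [1], $v=k_1|\nabla V|\cos\Delta\theta$, $\omega=k_2\Delta\theta$, does so if $|\Delta\theta(0)|\le\alpha$ and $k_2\alpha>k_1|f''|$ along the motion. Indeed $|\varkappa v|\le k_1|f''|$, so by (5), $|\Delta\theta|$ decreases whenever it equals $\alpha$.

## 6. Performance Analysis

### 6.1 A length inequality for any connectivity

An *$L$-line* is a set $\Lambda=\beta(\mathbb R)$, where $\beta$ is an $L$-bi-Lipschitz homeomorphism of $\mathbb C$. In this subsection constants may depend on $L$. Put

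$$y(z)=\operatorname{dist}(z,\Lambda),\qquad B_z=B(z,y(z)/2),\qquad \Delta(z)=\Lambda\cap B(z,2y(z)).$$

The set $\Delta(z)$ is the *shadow* of $z$, and $|\Delta(z)|\approx y(z)$.

Let $U$ be either component of $\mathbb C\setminus\Lambda$, with harmonic measure $\mathrm{hm}_z$ and Green function $\mathcal G$. A Riemann map $\psi$ from the upper half-plane onto $U$ that fixes $\infty$ is quasisymmetric. By Lavrentiev's theorem, $|\psi'|$ is a Muckenhoupt $A_\infty$ weight on $\mathbb R$. The constants depend only on $L$ [15,16]. Together with the half-plane formulas, this gives the following standard estimates. Their constants also depend on $A\ge1$, which in every application depends only on $L$.

- **(H1)** There is $q=q(L)>1$ such that $\int|\phi|\,d\mathrm{hm}_z\lesssim\sup_r\langle|\phi|^q\rangle_{\Lambda\cap B(w,r)}^{1/q}$ whenever $w\in\Lambda$ and $|z-w|\le Ay(z)$.
- **(H2)** $\mathrm{hm}_z(E)\gtrsim1$ if $E\subset\Lambda\cap B(z,Ay(z))$ and $|E|\ge y(z)/A$.
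- **(H3)** $\mathcal G(z,\zeta)\lesssim\mathrm{hm}_z(\Delta(\zeta))$ if $|z-\zeta|\ge y(\zeta)/A$, and $\mathcal G(z,\zeta)\gtrsim\mathrm{hm}_z(\Delta(\zeta))$ if $y(z)\ge y(\zeta)/A$.

For $w\in\Lambda$ define

$$M\phi(w)=\sup_r\,\langle|\phi|^{1/2}\rangle_{\Lambda\cap B(w,r)}^{2}.$$

Then $|\phi|\le M\phi$ almost everywhere. The Hardy–Littlewood theorem in $L^2$ gives $\int_\Lambda M\phi\lesssim\int_\Lambda|\phi|$. Splitting $\phi$ at $B(w,2r)$ and using the weak type inequality gives

$$\big|\{w'\in\Lambda\cap B(w,r):M\phi(w')>t\,M\phi(w)\}\big|\lesssim r\,t^{-1/2},\qquad t\ge1. \tag{7}$$

**Proposition-1:** Let $D$ be a domain on the sphere bounded by finitely many disjoint piecewise analytic Jordan curves $\Gamma_j\subset\mathbb C$. Let $g$ be single-valued and holomorphic near $\overline D$. Let $\Lambda$ be an $L$-line with $|\Lambda\cap\partial D|=0$. Then

$$\int_{\Lambda\cap D}|g'|\,|dw|\ \le\ C(L)\int_{\partial D}|g'|\,|dw|. \tag{8}$$

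**Proof:** Seen from a point of $\Lambda$, a boundary curve is either small or large relative to its distance. Small curves act as dipoles, because $g$ is single-valued. A large curve forces $g'$ to be small compared with its own maximal function, up to a boundary term. That estimate can be absorbed on integration.

Let $G=g'$ on $D$ and $G=0$ elsewhere. It is bounded and $O(|z|^{-2})$, so $\int_\Lambda|G|<\infty$. Let $d\mu=g'\,d\zeta/2\pi i$ on the positively oriented boundary, and let $\sigma=|\mu|$. Off $\partial D$, Cauchy's formula gives

$$G=\sum_jG_j,\qquad G_j(z)=\int_{\Gamma_j}\frac{d\mu(\zeta)}{\zeta-z}.$$

Since $g$ is single-valued, $\mu(\Gamma_j)=0$ for every $j$.

Write $d_j=\operatorname{diam}\Gamma_j$ and $r_j(w)=\operatorname{dist}(w,\Gamma_j)$. On $\Lambda$ define a Poisson-type integral and a Marcinkiewicz-type sum:

$$m(w)=\int\frac{y(\zeta)\,d\sigma(\zeta)}{|w-\zeta|^2},\qquad b(w)=\sum_j\frac{\sigma(\Gamma_j)\,d_j^{1/2}}{(d_j+r_j(w))^{3/2}}.$$

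A disc of radius $r$ meets $\Lambda$ in length $\lesssim r$, so both functions have integral $\lesssim\|\sigma\|$. Put

$$u=|G|+m,\qquad \lambda=Mu,\qquad s=Mm+b.$$

Points of $\Lambda$ are taken outside a fixed null set, so that they avoid $\partial D$ and satisfy $m\le Mm\le\lambda<\infty$.

Call a quantity *negligible at $w$* if, for every $\delta>0$, it is at most $\delta\lambda(w)+C_\delta s(w)$, where $C_\delta$ depends only on $\delta$ and $L$. If $Y$ is negligible, Young's inequality shows that $Y^\gamma(\lambda+s)^{1-\gamma}$ is negligible for any $\gamma=\gamma(L)\in(0,1)$.

It suffices to prove that $|G(w)|$ is negligible at $w$. Integration then gives

$$\int_\Lambda|G|\le C\delta\int_\Lambda|G|+C_\delta\|\sigma\|,$$

and a small $\delta$ yields (8).

*Step 1: a holomorphic substitute for $G$ on each side.* Fix a side $U$ and let $\zeta^*=\beta(\overline{\beta^{-1}(\zeta)})$. For $z,\zeta\in U$,

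$$|\zeta-\zeta^*|\lesssim y(\zeta),\qquad |z-\zeta^*|\gtrsim|z-\zeta|+y(z).$$

The function

$$H(z)=\int_{\mathbb C\setminus U}\frac{d\mu(\zeta)}{\zeta-z}+\int_U\frac{d\mu(\zeta)}{\zeta^*-z}$$

is holomorphic in $U$ and tends to $0$ at infinity. Suppose $z\in U$, $w\in\Lambda$ and $|z-w|\le Ay(z)$. Then $|w-\zeta|\lesssim|z-\zeta|+y(z)$, so for $\zeta\in U$,

$$\left|\frac1{\zeta-z}-\frac1{\zeta^*-z}\right|\lesssim\left(1+\frac{y(z)}{|z-\zeta|}\right)\frac{y(\zeta)}{|w-\zeta|^2}. \tag{9}$$

Averaging over $B_z$ and integrating against $\sigma$ gives

$$\langle|G-H|\rangle_{B_z}\lesssim m(w). \tag{10}$$

In particular, $|H(z)|\le\langle|G|\rangle_{B_z}+Cm(w)$.

Let $a=1/(2q)$. For $\epsilon>0$, the function $|H(\psi(\cdot+i\epsilon))|^a$ is bounded and subharmonic in the half-plane. It is therefore at most the Poisson integral of its boundary values. By quasisymmetry, $z=\psi(\xi+i\epsilon)$ and $w=\psi(\xi)$ satisfy $|z-w|\lesssim y(z)$. The boundary values are thus dominated by $(\sup|G|+Cm\circ\psi)^a$, which is Poisson integrable by (H1). Their upper limit as $\epsilon\to0$ is at most $C(u\circ\psi)^a$ almost everywhere. Fatou's lemma and (H1) give

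$$|H(z)|^a\le T(z):=C\int u^a\,d\mathrm{hm}_z\quad\text{in }U,\qquad T(z)\lesssim\lambda(w)^a\quad\text{if }|z-w|\le Ay(z). \tag{11}$$

*Step 2: $H$ is small near a large boundary curve.* Let $\zeta\in\Gamma_j\cap U$ with $y(\zeta)\le2d_j$, and let $w'\in\Delta(\zeta)$. The claim is that, for every $\delta>0$,

$$|H|\le\delta\lambda(w')+C_\delta\,m(w')\qquad\text{on }\overline B(\zeta,y(\zeta)/32). \tag{12}$$

Put $t=y(\zeta)/4$, $B=B(\zeta,t)$ and $2B=B(\zeta,2t)$. Let

$$h(z)=\int_{\mathbb C\setminus 2B}\frac{d\mu(\xi)}{\xi-z},$$

which is holomorphic in $2B$. The definition of $m$ gives $\sigma(2B)\lesssim t\,m(w')$. With (9) and (11), this shows that on $B$

$$|h-H|\lesssim m(w'),\qquad |h|\lesssim\lambda(w').$$

Fix an integer $n\ge1$ and put $\tau=t/(32n)$. Since $d_j\ge2t$, there are points $\xi_i\in\Gamma_j$ with $|\xi_i-\zeta|=(2i-1)t/(16n)$, for $i=1,\dots,n$. The discs $E_i=\overline B(\xi_i,\tau)$ lie in $B(\zeta,t/8)$ and are at least $2\tau$ apart. We show that

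$$\min_{E_i}|h|\lesssim\sigma(2B)/\tau\lesssim n\,m(w'). \tag{13}$$

We may assume that $h$ has no zero in $E_i$. Take a subarc $J\subset\Gamma_j\cap\overline B(\xi_i,\tau/2)$ of diameter at least $\tau/2$. Let $\varphi(z)=c_0/z+\cdots$ map the complement of $J$ in the sphere conformally onto the unit disc. Koebe's theorem gives $|c_0|\ge\tau/8$.

The area integral of $|G-h|$ over $E_i$ is at most $2\pi\tau\sigma(2B)$. Hence some circle $S$ about $\xi_i$, with radius in $(\tau/2,\tau)$ and transversal to $\partial D$, satisfies $\int_S|G-h|\le8\pi\sigma(2B)$. Now

$$2\pi i\,c_0=\oint_S\varphi\,dz=\oint_S\frac{G\varphi}{h}\,dz-\oint_S\frac{(G-h)\varphi}{h}\,dz.$$

Apply Cauchy's theorem to $g'\varphi/h$ on the part of $D$ inside $S$. It bounds the first integral on the right by $2\pi\sigma(2B)/\min_{E_i}|h|$. The second is at most $8\pi\sigma(2B)/\min_{E_i}|h|$. This proves (13).

Interpolate $h$ at $n$ points where these minima are attained. Lagrange's formula, with Hermite's remainder integral over $\partial B$, gives

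$$|h|\le C_n\,m(w')+\tfrac87\left(\tfrac27\right)^n\sup_B|h|\qquad\text{on }\overline B(\zeta,t/8).$$

Taking $n$ large proves (12).

*Step 3: smallness reaches a disc at the scale of the curve.* Suppose $r:=r_j(w)\le d_j$. The claim is that, for one of the two sides $U$, there is $z_0\in U$ with $|z_0-w|\le r/8$ and $y(z_0)\approx r$ such that

$$\sup_{B_{z_0}}|H|\ \text{ is negligible at }w. \tag{14}$$

Take a subarc $J\subset\Gamma_j\cap\overline B(w,3r/2)$ of diameter at least $r/2$. Since $|J\cap\Lambda|=0$, there is a side $U$ such that $J\cap U$ has a linear projection of length at least $r/4$.

Apply Vitali's covering lemma to the discs $B(\zeta,2y(\zeta))$, $\zeta\in J\cap U$. It gives a disjoint subfamily whose radii have sum $\gtrsim r$. The corresponding shadows are disjoint, lie in $B(w,5r)$, and have total length $\gtrsim r$.

By (7), for a large $C=C(L)$, at least half of this length consists of points $w'$ with

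$$\lambda(w')\le C\lambda(w),\qquad Mm(w')\le CMm(w).$$

Retain finitely many shadows $\Delta(\zeta_k)$ that contain such a point and still have total length $\gtrsim r$. Let $\varepsilon$ be the maximum of $|H|$ on $E=\bigcup_k\overline B(\zeta_k,y(\zeta_k)/32)$. Since $y(\zeta_k)\le3r/2\le2d_j$, (12) shows that $\varepsilon$ is negligible at $w$.

Choose $z_0=\beta(\beta^{-1}(w)\pm ir/(8L))$ in $U$, and write $\lambda=\lambda(w)$. If $\varepsilon\ge\lambda$, then (14) follows from (11). If $\varepsilon=0$, then $H\equiv0$. In the remaining case we argue as in Hall's lemma. The function

$$\Phi=\log(\lambda^a+T)-a\log|H|$$

is nonnegative and superharmonic in $U$. On $E$ it is at least $a\log(\lambda/\varepsilon)$.

The sum $p=\sum_k\mathcal G(\cdot,\zeta_k)$ is harmonic in $U\setminus E$ and vanishes on $\Lambda\cup\{\infty\}$. By (H3) and the disjointness of the shadows, $p\lesssim1$ on $U\setminus E$. The minimum principle gives $\Phi\gtrsim p\log(\lambda/\varepsilon)$ there.

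On $B_{z_0}$, (H3) and (H2) give $p\gtrsim1$. Hence $\Phi\ge a\gamma\log(\lambda/\varepsilon)$ on $B_{z_0}$, for some $\gamma=\gamma(L)\in(0,1)$. Since $T\lesssim\lambda^a$ there, $|H|\lesssim\varepsilon^\gamma\lambda^{1-\gamma}$. This proves (14).

*Step 4: return to $\Lambda$.* Fix $w$ and one point $\eta_j$ on each $\Gamma_j$. Because $\mu(\Gamma_j)=0$,

$$|G_j(z)|\le\int_{\Gamma_j}\frac{|\zeta-\eta_j|}{|z-\zeta|\,|z-\eta_j|}\,d\sigma(\zeta). \tag{15}$$

If $d_j<r_j(w)$, then $|G_j(w)|$ is at most a constant times the $j$th term of $b(w)$. If this holds for all $j$, then $|G(w)|\lesssim b(w)$ and we are done.

Otherwise let $r$ be the least $r_j(w)$ among the curves with $r_j(w)\le d_j$. The function

$$h=\sum_{r_j(w)\ge r}G_j$$

is holomorphic in $B(w,r)$. Every omitted curve has $d_j<r_j(w)<r$. For such a curve the kernel in (15) has area integral $\lesssim d_j\log(er/d_j)\lesssim(d_jr)^{1/2}$ over $B(w,r)$. Therefore

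$$|G(w)-h(w)|+\langle|G-h|\rangle_{B(w,r)}\lesssim b(w). \tag{16}$$

Next we need a rough upper bound for $h$. For $z\in B(w,r)\setminus\Lambda$, (7) provides $w'\in\Delta(z)$ with $\lambda(w')\lesssim(r/y(z))^2\lambda(w)$. Applying (10) and (11) on the side that contains $z$ gives

$$\langle|G|^{1/4}\rangle_{B_z}\lesssim(r/y(z))^{1/2}\lambda(w)^{1/4}.$$

Sum over a cover by discs $B_z$ of bounded overlap, and use $\int_{B(w,2r)}y^{-1/2}\,dA\lesssim r^{3/2}$. This gives $\langle|G|^{1/4}\rangle_{B(w,r)}\lesssim\lambda(w)^{1/4}$. By (16) and the subharmonicity of $|h|^{1/4}$,

$$\sup_{B(w,r/2)}|h|\lesssim\lambda(w)+s(w). \tag{17}$$

Take $z_0$ from Step 3. By (10), (14) and (16), $\langle|h|\rangle_{B_{z_0}}$ is negligible at $w$. So is the supremum of $|h|$ over $B(z_0,y(z_0)/4)$. Apply the three circles theorem about $z_0$, with radii $y(z_0)/4$, $r/8$ and $3r/8$, and use (17) on the largest circle. It shows that $|h(w)|$ is negligible. By (16), so is $|G(w)|$. ∎

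**Proposition-2 (Hayman–Wu theorem for arbitrary connectivity):** Let $\Omega\subset\mathbb C$ be any bounded domain, $F$ any univalent meromorphic function on $\Omega$, and $\Lambda$ an $L$-line. Then

$$|F^{-1}(\Lambda)|\le C(L)\,|\partial\Omega|.$$

**Proof:** Assume $|\partial\Omega|<\infty$. Fix a continuum $E\subset\Omega$ and $\epsilon>0$. Cover $\partial\Omega$ by finitely many open discs whose closures miss $E$ and whose radii have sum less than $|\partial\Omega|+\epsilon$.

Perturb the radii so that no two circles are tangent, no three meet, none contains a pole of $F$, and each meets $F^{-1}(\Lambda)$ in zero length. The last condition excludes only countably many radii for each centre, because $F^{-1}(\Lambda)$ has $\sigma$-finite length.

Let $\Omega'$ be the component containing $E$ of the complement of the closed discs. Its closure lies in $\Omega$. Proposition 1 applies to $D=F(\Omega')$ and $g=F^{-1}$, and gives

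$$|F^{-1}(\Lambda)\cap E|\le C(L)\,|\partial\Omega'|\le2\pi C(L)\,(|\partial\Omega|+\epsilon).$$

Let $\epsilon\to0$ and let $E$ exhaust $\Omega$. ∎

### 6.2 Distance travelled

From here on, $\Omega$ and $F$ are as in Section 2.

**Proposition-3:** Every $\alpha$-synchronized motion has length at most $C(\alpha)P$. In particular, every regular trajectory has length at most $CP$, with $C$ absolute.

**Proof:** Write $\log F(X(t))=\xi(t)+i\eta(t)$ with a continuous branch. Condition (4) gives $\dot\xi\le0$ and $|\dot\eta|\le-\dot\xi\tan\alpha$. Hence $\eta=\chi(\xi)$ for a function $\chi$ with Lipschitz constant $\tan\alpha$. Extend $\chi$ to $\mathbb R$ with the same constant.

The map

$$\beta(z)=z\,e^{i\chi(\log|z|)},\qquad\beta(0)=0,$$

is $(1+\tan\alpha)$-Lipschitz. So is its inverse, which is obtained by replacing $\chi$ with $-\chi$. Since $F(X(t))=\beta(e^{\xi(t)})$, the motion runs monotonically along an arc of $F^{-1}(\beta(\mathbb R))$. Proposition 2 bounds the length of this arc. ∎

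### 6.3 Steering

All constants in this subsection are absolute.

**Proposition-4:** Let $\Theta$ be harmonic on $[x_0,x_1]\times(0,h)$, with $h\le2\pi$, and $C^1$ up to the horizontal sides. Suppose $|\nabla\Theta|\lesssim1/\min(y,h-y)$. Let $A_0$ and $A_h$ be its total variations on the lower and upper sides. Then, for $0<y<h$,

$$\int_{x_0+1/2}^{x_1-1/2}|\Theta_x(x,y)|\,dx\le A_0+\frac yhA_h+C\sqrt y.$$

**Proof:** Assume $x_1-x_0>1$. Take a smooth cutoff $0\le\chi\le1$, supported in $(x_0,x_1)$ and equal to $1$ on the range of integration, with $\int|\chi''|\lesssim1$. Put $J(y)=\int\chi|\Theta_x|\,dx$. Since $|\Theta_x|$ is subharmonic,

$$J''\ge-\int\chi''|\Theta_x|\,dx\ge-\frac Cy-\frac C{h-y}$$

in the sense of distributions. Thus $J-Ce$ is convex on $[0,h]$, where

$$e(y)=y\log\frac hy+(h-y)\log\frac h{h-y}.$$

The function $e$ vanishes at both ends, and $e(y)\lesssim\sqrt y$. The claim follows. ∎

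**Proposition-5:** Every regular trajectory has total absolute curvature at most $CK$, with $C$ absolute.

**Proof:** Rotate $F$ so that the trajectory is $g(\mathbb R)$, where $g(w)=F^{-1}(e^w)$. The function $g$ is defined off a $2\pi i$-periodic family of horizontal slits. There are $N$ slits per period, and none meets $\mathbb R$. Let $Z$ be the set of their tips.

Put $\vartheta=\arg g'$ locally. The quantity to be bounded is $\int_{\mathbb R}|\vartheta_x|\,dx$, where $\vartheta_x=\operatorname{Im}(g''/g')$.

By the Kellogg–Warschawski theorem, $g$ is smooth up to each open side of a slit, with $g'\ne0$. There $\vartheta$ is the tangent angle of a wall, modulo $\pi$. So the measure $d\nu=|\vartheta_x|\,dx$ on the sides of the slits has mass $K$ per period.

The map $g$ is univalent on every slit-free disc of radius at most $\pi$. Koebe's estimate gives

$$|\nabla\vartheta(w)|=|g''/g'|\le\frac4{\min(\pi,\operatorname{dist}(w,\text{slits}))}. \tag{18}$$

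Since $K\ge2\pi N$, a bound $C(K+N)$ suffices.

*Step 1: away from the tips.* The real parts of the tips divide $\mathbb R$ into at most $2N+1$ intervals $(x_0,x_1)$. Consider the integral over $(x_0+1,x_1-1)$.

Suppose a slit crosses the vertical strip over $(x_0,x_1)$. Then the axis runs between two slits at most $2\pi$ apart. Proposition 4 bounds the integral by a constant plus the $\nu$-mass of the two facing sides in the strip.

Otherwise $g''/g'$ is periodic, holomorphic and bounded for $x_0+\frac12\le x\le x_1-\frac12$. Its mean over a vertical period is a winding number of $g'$, and so is real. Its Fourier series gives $|\vartheta_x|\lesssim e^{x_0-x}+e^{x-x_1}$ on the range of integration.

The total contribution of these ranges is $\lesssim K+N$.

*Step 2: a local estimate.* Partition $\mathbb R$ into Whitney intervals $I$, with centres $x_I$ and $r_I=\operatorname{dist}(x_I,Z)$, such that

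$$\min(r_I,1)\lesssim|I|\le\tfrac14\min(r_I,1).$$

Let $S_I$ be the square with centre $x_I$ and side $2|I|$. These squares have bounded overlap and lie in $|\operatorname{Im}w|\le1$. Thus $\sum_I\nu(S_I)\lesssim K$.

Let $d_I$ be the vertical distance from $x_I$ to the nearest slit directly above or below it, or $\infty$ if there is none. We claim that

$$\int_I|\vartheta_x|\,dx\lesssim\nu(S_I)+\min(1,d_I/|I|)^{1/2}. \tag{19}$$

Rescale so that $|I|=1$. There is then no tip in $B(x_I,4)$. If $d_I\ge1/8$, use (18). Otherwise suppose the nearest slit is below the axis. If there is also a slit above it at height less than $1/2$, apply Proposition 4 to the channel containing the axis. If there is none, apply it with the upper side at height $1/4$, where $A_h\lesssim1$ by (18). This proves (19).

Apart from the $\nu$ terms, which have already been summed, each interval therefore costs $O(1)$.

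*Step 3: counting intervals.* An interval not covered by Step 1 lies within distance $2$ of the real part of a tip. There are $O(N)$ such intervals with $r_I>1/100$.

Call $I$ *isolated* if $r_I\le1/100$ and the cluster $Z\cap B(x_I,100r_I)$ has diameter at most $r_I/100$. We show that only $O(N)$ intervals with $r_I\le1/100$ are not isolated.

List the at most $2N$ tips with $|\operatorname{Im}z|\le1$ in farthest-point order: each is chosen as far as possible from those already listed. Let $\rho(z)$ be its distance to its predecessors, with $\rho=\infty$ for the first. For every $t>0$, each listed tip is at distance less than $t$ from one with $\rho\ge t$.

If $I$ is not isolated, its cluster contains two tips more than $r_I/100$ apart. For $t=r_I/200$ they have distinct representatives. The later representative $z$ satisfies $\rho(z)\approx r_I$ and $|z-x_I|\lesssim r_I$. A given $z$ can satisfy these relations for only $O(1)$ intervals, which proves the count.

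It follows that the isolated intervals form $O(N)$ runs of consecutive intervals. The cluster of an isolated $I$ lies in $B(x_I,2r_I)$, and so is contained in the cluster of each neighbour. The cluster is therefore constant along a run.

*Step 4: one run.* Place the origin at the centre of the interval of the run with least $r_I$. Rescale so that this $r_I$ is $1/2$. The cluster now lies in the unit disc, and $|I|\approx1+|x_I|$ along the run. By symmetry it suffices to treat the right half $[0,R]$ of the run.

The range $[0,100]$ meets $O(1)$ intervals of the run, so assume $R>100$. Since the last interval is isolated, there is no tip in $1\le|w|<40R$. The disc $B(0,40R)$ has radius less than $1$ in the original units. On it, (18) reads $|\nabla\vartheta|\le4/\operatorname{dist}(w,\text{slits})$.

Let $d$ be the least absolute height of a slit meeting $\operatorname{Re}w=1$, or $\infty$ if there is none. Put $R'=\min(R,d/20)$. If $R'<R$, that slit spans $1\le x\le R$. The last terms in (19) then have a geometric sum $O(1)$ over the intervals meeting $[R',R]$.

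It remains to treat $[100,R']$ when $R'>100$. Any slit meeting $1\le|w|<20R'$ misses the line $\operatorname{Re}w=1$. It must therefore start in the unit disc and cross this annulus to the left.

Suppose there is no such slit. Then $wg''/g'$ is bounded and holomorphic in $2\le|w|\le10R'$. Its constant Laurent coefficient is a winding number, and so is real. Thus $|x\vartheta_x|\lesssim1/x+x/R'$ on $[100,R']$, and the integral of $|\vartheta_x|$ is $O(1)$.

Otherwise write the greatest and least heights of these slits as $b\pm\pi a$, where $0\le a\le1/\pi$ and $|b|\le1$. Use the classical Helmholtz map

$$\Psi(s+it)=e^{s+it}+a(s+it)+ib,\qquad 2\le s\le\log(5R'),\quad|t|\le\pi.$$

Its image lies in $4\le|w|\le10R'$, and $|\Psi|\approx|\Psi'|\approx e^s$. The horizontal sides of the rectangle go to the outer sides of the two extreme slits.

For $|t|\le\pi/2$ we have $\operatorname{Re}\Psi\ge0$. For $\pi/2\le|t|\le\pi$ we have

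$$|\operatorname{Im}\Psi-b|-\pi a=e^s|\sin t|-a(\pi-|t|)\ge\tfrac12e^s(\pi-|t|).$$

Hence $\operatorname{dist}(\Psi,\text{slits})\gtrsim e^s(\pi-|t|)$, and Proposition 4 applies to $\vartheta\circ\Psi$. The line $t=0$ is mapped into $\operatorname{Im}w=b$, so

$$\int_{100}^{R'}|\vartheta_x(x+ib)|\,dx\lesssim1+\nu(\Sigma),$$

where $\Sigma$ is the image of the two horizontal sides. By (18) and Cauchy's estimate, $|\vartheta_x(x)-\vartheta_x(x+ib)|\lesssim x^{-2}$. The same bound therefore holds on the real axis.

Finally, a point $\zeta\in\Sigma$ has $\operatorname{dist}(\zeta,Z)\approx|\zeta|$. The run thus contains an interval $I$ with $|I|\approx\operatorname{dist}(\zeta,Z)$ and $\operatorname{dist}(\zeta,I)\lesssim|I|$. For a given $\zeta$, only $O(1)$ intervals of the whole partition have these properties. The sets $\Sigma$ therefore have bounded overlap. They lie in $|\operatorname{Im}w|\le1$ in the original units, so their total $\nu$-mass is $\lesssim K$.

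Summing over the $O(N)$ runs completes the proof. ∎

### 6.4 Travel time

**Proposition-6:** Let the robot (2) start, with any heading, at a point of a regular trajectory other than its ends. The controller (6), preceded by the turn on the spot, brings it to $X_T$ without collision in time at most $C\,T_{\rm wall}$, with $C$ absolute.

**Proof:** The initial turn takes at most $\pi W/(2v_m)\le T_{\rm wall}$. Afterwards (5) and (6) give $d\Delta\theta/dt=-kv\Delta\theta$, so $\Delta\theta$ stays zero. The robot follows the trajectory, and $c$ is its curvature. The remaining time is

$$\frac1{v_m}\int\left(1+\frac W2|c|\right)|dX|.$$

Propositions 3 and 5 bound this by $C\,T_{\rm wall}$. ∎

## 7. Examples

### 7.1 The orders of the bounds are optimal

Take a smooth simple arc of length $\ell$ and total curvature $\kappa$. Let $\Omega$ be a thin smooth corridor around it, with convex end caps, and place $X_S,X_T$ at the ends of the arc. As the width tends to zero, $P\to2\ell$ and $K\to2\kappa+2\pi$.

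Every path from $X_S$ to $X_T$ passes, in order, near the vertices of any fixed polygon inscribed in the arc. Its length is therefore at least $\ell-o(1)$, and its total curvature is at least $\kappa-o(1)$. No planner can have a bound sublinear in $P$ for length, or in $K$ for total curvature.

### 7.2 The length bound fails for the Dirichlet planner

Fix any $\ell$. Cut the unit disc along finitely many segments attached to its rim, to form a simply connected maze in which every path from a point $X_0$ to $X_T$ is longer than $\ell$. Replace each segment by $n$ evenly spaced discs of radius $n^{-2}$. For large $n$, the resulting workspace has $P<7$. Its Dirichlet potential is $-\mathcal G_n$, where $\mathcal G_n$ is the Green function with pole $X_T$.

The small discs act as a Faraday cage. Fix a small disc of radius $t$ centred on a segment. For large $n$, the uniform probability measure on the obstacle circles inside it has logarithmic potential at most $\log(1/t)+C$. Those circles thus have capacity $\gtrsim t$. By Wiener's boundary estimate [16], every limit of the $\mathcal G_n$ vanishes on the segments.

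The $\mathcal G_n$ are dominated by the Green function of the unit disc. They therefore converge, locally with their derivatives, to the Green function of the maze, which has no critical point. For large $n$ the Dirichlet trajectory from $X_0$ is consequently longer than $\ell$. In the same workspaces, every regular Neumann trajectory has length at most $7C$.

## 8. Conclusions

In a smooth planar workspace, the Neumann HPF planner costs at most a constant times as much as following the walls, in both distance and steering. The distance guarantee passes to any robot that keeps its velocity within a fixed acute angle of the field. That angle condition does not itself ensure collision avoidance or arrival. Both are proved here for the exact kinematic controller (6). The best constants, and time bounds under torque limits, are not determined.
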